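\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\hd}{\mathit{head}}
\newcommand{\bp}{\mathit{body}^+}
\newcommand{\bn}{\mathit{body}^-}
\newcommand{\dnot}{\mathit{not}\;}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\PAS}[1]{\mathcal{PAS}_{\mathit{#1}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{notation}{Notation}

\title{A Short Proof of the Hierarchy of Descriptive Approaches\\
to Preferred Answer Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preferences on rules select among the answer sets of a logic program.
\v{S}imko defined two declarative semantics that take indirect conflicts into
account, and placed them in a hierarchy with his semantics for direct conflicts
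and with three prescriptive semantics. We give a short proof of the whole
hierarchy, all inclusions and all non-inclusions, in its original setting of
finite propositional programs with a strict partial order on rules. Each
declarative semantics is restated as a test on an ordinary generating set, and
the tests are then compared by set inclusion. For the prescriptive semantics we
use the standard descriptions by enumerations of rules. The tests also show that
deciding the existence of a preferred answer set under \v{S}imko's
fragment-based semantics is NP-complete, improving his $\Sigma_3^P$ upper bound.
\end{abstract}

\section{Introduction}

When two rules of a logic program exclude each other, a preference can say which
of them should give way. The exclusion may pass through other rules.

\begin{example}[\citealp{simko14}]\label{ex:run}
The program
\[
r_1\colon\ a\leftarrow x \qquad
r_2\colon\ x\leftarrow \dnot b \qquad
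r_3\colon\ b\leftarrow \dnot a \qquad\qquad r_2<r_3
\]
has the answer sets $\{a,x\}$ and $\{b\}$. In the first, $r_3$ is defeated by
$r_1$. No preference relates these two rules, but $r_1$ can be applied only with
the help of $r_2$, which is less preferred than $r_3$. A semantics sensitive to
indirect conflicts should reject $\{a,x\}$.
\end{example}

Two groups of semantics concern us. Both select among the answer sets of
\citet{gl}. The prescriptive semantics $\PAS{DST}$ \citep{dst}, $\PAS{WZL}$
\citep{wzl} and $\PAS{BE}$ \citep{be} constrain the order in which rules are
applied. \citet{sw} described them uniformly and showed that they form a chain.
The descriptive semantics constrain which rules may defeat which. They are
$\PAS{D}$ for direct conflicts \citep{simko13}, and $\PAS{G}$ and $\PAS{GNO}$ for
general conflicts \citep{simko14}. The central result of the last paper is that
\[
\PAS{DST}\subseteq\PAS{GNO}\subseteq\PAS{G}\subseteq\PAS{D},
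\qquad \PAS{WZL}\subseteq\PAS{G},
\]
that the hierarchy does not collapse, and that no further inclusions connect
$\PAS{G}$ and $\PAS{GNO}$ with the prescriptive semantics.

Our goal is a short proof of this result (Theorem~\ref{thm:main}). The obstacle
is $\PAS{G}$. It is defined by a fixpoint equation on sets of \emph{fragments},
which are themselves sets of rules, and it compares fragments pairwise. We
observe that, among the fragments entitled to defeat a given rule of a given
fragment, there is a largest one, and that it has an explicit form. This
eliminates the pairwise comparison. After that, one implication gives both
inclusions into $\PAS{G}$, one initial segment of an enumeration handles all
three prescriptive semantics, and three programs of at most four rules give all
the non-inclusions.

The proof owes several ideas to earlier work. The enumerations come from
\citet{dst} and \citet{sw}. Checking an answer set through the defeaters of its
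unapplied rules goes back to \citet{be}. The first part of the proof of
Proposition~\ref{prop:g} re-proves, in one paragraph, what we need of
Propositions~1--4 of \citet{simko14}. No result of that paper is assumed. It
defers its proofs of the hierarchy to a technical report \citep{report}, which we
have not been able to consult, so we can compare our route only with the
published development.

We begin with preliminaries and with the notion of a blocked rule. Next we derive
a test for each descriptive semantics, and use the tests to prove the hierarchy.
A final section, not needed for the hierarchy, obtains from the same tests the
other principal properties of the two semantics for general conflicts, and the
new complexity bound.

\section{Preliminaries}

\subsection{Syntax}

A \emph{literal} is a propositional atom $a$ or its negation $\neg a$. A
\emph{rule} $r$ has the form
$l_0\leftarrow l_1,\dots,l_m,\dnot l_{m+1},\dots,\dnot l_n$ with literals $l_i$.
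We write $\hd(r)=l_0$, $\bp(r)=\{l_1,\dots,l_m\}$ and
$\bn(r)=\{l_{m+1},\dots,l_n\}$, and $\hd(X)$ for the set of heads of a set $X$ of
rules. A rule $p$ \emph{defeats} $r$ iff $\hd(p)\in\bn(r)$. A set of rules
defeats, or is defeated, iff one of its members does, or is.

Throughout, $(P,<)$ is a \emph{program with preferences}: $P$ is a finite set of
rules and $<$ is a strict partial order on $P$. If $p<r$, then $r$ is the
preferred rule.

\subsection{Answer Set Semantics}

For $K\subseteq P$, the set $\Q(K)$ is built from $\emptyset$ by adding, as long
as possible, a rule of $K$ whose positive body consists of heads of rules already
added. A set $X\subseteq P$ is a \emph{fragment} iff $\Q(X)=X$, that is, iff $X$
can be listed so that each positive body consists of heads of earlier rules. When
we speak of the first rule of a fragment with some property, we refer to such a
listing. Note that
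\[
\Q(K)\text{ is the largest fragment contained in }K.
\]
In particular, $\Q$ is monotone. We write $F(K)$ for the set of fragments
contained in $K$.

For $R\subseteq P$, let $P^R$ be the set of rules of $P$ that $R$ does not
defeat. The set $R$ is \emph{generating} iff $R=\Q(P^R)$. An \emph{answer set} is
a set $S=\hd(R)$, with $R$ generating, that is \emph{consistent}, i.e., contains
no pair $a,\neg a$.

A generating set $R$ is a fragment and does not defeat itself. It consists of the
rules $r$ with $\bp(r)\subseteq\hd(R)$ and $\bn(r)\cap\hd(R)=\emptyset$, so we
may speak of \emph{the} generating set of an answer set.

\section{Blocked Rules}

\begin{definition}[Blocked rule]
Let $R$ be a generating set. A rule $r\in P\setminus R$ is \emph{blocked} iff
$\bp(r)\subseteq\hd(R)$.
\end{definition}

Every blocked rule is defeated by $R$. The semantics will differ in how much of
$R$ may be used for this purpose.

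\begin{proposition}\label{prop:blocked}
Let $R$ be a generating set.
\begin{enumerate}
\item[(a)] Every fragment $X\not\subseteq R$ contains a blocked rule.
\item[(b)] If $r$ is blocked, then $R\cup\{r\}$ is a fragment.
\item[(c)] If $R\subseteq K\subseteq P$, then $R=\Q(K)$ iff $K$ contains no
blocked rule.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), take the first rule of $X$ outside $R$. For (b), append $r$ to a listing
of $R$. By (a) and (b), $K$ contains a fragment $X\not\subseteq R$ iff it
contains a blocked rule, which gives (c).
\end{proof}

\begin{notation}
For $R,X\subseteq P$ and $r\in P$, let
\[
R_r=R\setminus\{p: p<r\},\qquad
R_{r,X}=R\setminus\{p: p<r\text{ and }X\text{ defeats }p\}.
\]
\end{notation}

Thus $R_r\subseteq R_{r,X}\subseteq R$, and $R_{r,X}$ shrinks as $X$ grows. A
generating set $R$ does not defeat itself, so for such $R$
\begin{equation}\label{eq:harmless}
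\hd(X)\subseteq\hd(R)\quad\text{implies}\quad R_{r,X}=R.
\end{equation}

\section{A Test for Direct Conflicts}

\begin{definition}[\citealp{simko13}]
A rule $r$ \emph{directly overrides} $p$ iff the two defeat each other and $p<r$.
The \emph{D-reduct} of $R\subseteq P$ arises from $P$ by deleting each rule $r$
that has a defeater in $R$ which $r$ does not directly override. $\PAS{D}$
consists of the consistent sets $\hd(R)$ such that $R=\Q(K)$ for the D-reduct $K$
of $R$.
\end{definition}

In our notation, $r$ is deleted iff $R_{r,\{r\}}$ defeats it.

\begin{proposition}\label{prop:d}
$S\in\PAS{D}$ iff $S$ is an answer set whose generating set $R$ satisfies:
\begin{equation}\tag{D}\label{D}
\text{every blocked rule $r$ is defeated by }R_{r,\{r\}}.
\end{equation}
\end{proposition}

\begin{proof}
Let $K$ be the D-reduct of $R$, so $P^R\subseteq K$. Suppose $R=\Q(K)$. If $R$
defeats itself, take a $<$-minimal $r\in R$ defeated by $R$, and a defeater
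$p\in R$. Since $r\in K$, it directly overrides $p$, which contradicts
minimality. Hence $R\subseteq P^R\subseteq K$, and applying $\Q$ shows that $R$
is generating. For any generating $R$, the equation $R=\Q(K)$ is equivalent to
\eqref{D} by Proposition~\ref{prop:blocked}(c).
\end{proof}

\section{Tests for General Conflicts}

\subsection{Approach One}

\begin{definition}[\citealp{simko14}]
A fragment $X$ \emph{overrides} a fragment $Y$ iff (i) they defeat each other,
and (ii) for every $r\in X$ defeated by $Y$, some $p\in Y$ with $p<r$ is defeated
by $X$. Say that $Y$ \emph{removes} $X$ iff $Y$ defeats $X$ and $X$ does not
override $Y$.

A set $E\subseteq F(P)$ is a \emph{preferred stable fragment set} iff it consists
exactly of the fragments that no member of $E$ removes. $\PAS{G}$ consists of the
consistent sets $\hd(\bigcup E)$ for such $E$.
\end{definition}

Here is the key step. If $Y$ defeats $X$, then (ii) implies (i). If it does not,
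then (ii) holds vacuously. So $Y$ removes $X$ iff (ii) fails. For $Y\subseteq R$,
this says that $Y$ defeats some $r\in X$ for which $Y\subseteq R_{r,X}$. The
largest fragment in $R_{r,X}$ is $\Q(R_{r,X})$. Therefore
\begin{equation}\label{eq:key}
\text{some }Y\in F(R)\text{ removes }X
\quad\text{iff}\quad
\text{some }r\in X\text{ is defeated by }\Q(R_{r,X}).
\end{equation}

\begin{proposition}\label{prop:g}
$S\in\PAS{G}$ iff $S$ is an answer set whose generating set $R$ satisfies:
\begin{equation}\tag{G}\label{G}
\text{every fragment $X\not\subseteq R$ contains a rule $r$ defeated by }
\Q(R_{r,X}).
\end{equation}
\end{proposition}

\begin{proof}
Let $E$ be a preferred stable fragment set and $R=\bigcup E$. If $R$ defeats
itself, take a $<$-minimal $r\in R$ defeated by $R$, and $X,Y\in E$ such that
$r\in X$ and $Y$ defeats $r$. As $Y$ does not remove $X$, condition (ii) holds,
which contradicts minimality. Hence $E\subseteq F(P^R)$. No member of $E$ defeats
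a member of $F(P^R)$, so also $F(P^R)\subseteq E$. Taking unions gives
$R=\Q(P^R)$. Thus $R$ is generating and $E=F(R)$.

Now let $R$ be any generating set. The members of $F(R)$ have union $R$, and none
of them defeats a member of $F(R)$. So $F(R)$ is a preferred stable fragment set
iff each fragment $X\not\subseteq R$ is removed by one of them. By
\eqref{eq:key}, this is \eqref{G}.
\end{proof}

\begin{example}[Example~\ref{ex:run} continued]\label{ex:run2}
For $S=\{a,x\}$ we have $R=\{r_1,r_2\}$, the rule $r_3$ is blocked, and
$R_{r_3,\{r_3\}}=\{r_1\}$. This set defeats $r_3$, so \eqref{D} holds. But
$\Q(\{r_1\})=\emptyset$, so \eqref{G} fails for $X=\{r_3\}$.
\end{example}

\subsection{Approach Two}

\begin{definition}[\citealp{simko14}]
The \emph{GNO-reduct} of $R\subseteq P$ arises from $P$ by deleting each rule $r$
defeated by $\Q(R_r)$. $\PAS{GNO}$ consists of the consistent sets $\hd(R)$ such
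that $R$ is generating and $R=\Q(K)$ for the GNO-reduct $K$ of $R$.
\end{definition}

For generating $R$ we have $R\subseteq P^R\subseteq K$, so
Proposition~\ref{prop:blocked}(c) gives the third test at once.

\begin{proposition}\label{prop:gno}
$S\in\PAS{GNO}$ iff $S$ is an answer set whose generating set $R$ satisfies:
\begin{equation}\tag{GNO}\label{GNO}
\text{every blocked rule $r$ is defeated by }\Q(R_r).
\end{equation}
\end{proposition}

\section{Relation between the Descriptive Approaches}

An inclusion between semantics means inclusion for every $(P,<)$. Let $S$ be an
answer set with generating set $R$. We pass through a weakening of \eqref{GNO}
that will also serve for $\PAS{WZL}$:
\begin{equation}\tag{H}\label{H}
\text{every blocked rule $r$ with $\hd(r)\notin S$ is defeated by }\Q(R_r).
\end{equation}

\begin{proposition}\label{prop:chain}
\eqref{GNO} $\Rightarrow$ \eqref{H} $\Rightarrow$ \eqref{G} $\Rightarrow$
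\eqref{D}. Hence $\PAS{GNO}\subseteq\PAS{G}\subseteq\PAS{D}$.
\end{proposition}

\begin{proof}
The first implication is trivial.

Assume \eqref{H}, and let $X\not\subseteq R$ be a fragment. If
$\hd(X)\subseteq S$, take any blocked $r\in X$. It is defeated by $R$, which
equals $\Q(R_{r,X})$ by \eqref{eq:harmless}. Otherwise take the first $r\in X$
with $\hd(r)\notin S$. It is blocked, so it is defeated by
$\Q(R_r)\subseteq\Q(R_{r,X})$.

Assume \eqref{G}, let $r$ be blocked, and take the fragment $X=R\cup\{r\}$. The
only rule of $X$ that a subset of $R$ can defeat is $r$. So $r$ is defeated by
$\Q(R_{r,X})\subseteq R_{r,\{r\}}$.
\end{proof}

\section{Relation to the Prescriptive Approaches}

We take the prescriptive semantics in the order-preservation form of
\citet[Section~4]{sw}. Each selects among answer sets. An answer set $S$ with
generating set $R$ is selected iff $R$ has an enumeration $p_1,\dots,p_n$ such
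that $p_i<p_j$ implies $j<i$ and, with $U_i=\{p_1,\dots,p_{i-1}\}$, the
conditions in the corresponding row hold.

\begin{center}\small
\begin{tabular}{l|l|l}
 & for each $i$ & for each $i$ and each blocked $r$ with $p_i<r$\\ \hline
$\PAS{DST}$ & $\bp(p_i)\subseteq\hd(U_i)$ & $U_i$ defeats $r$\\
$\PAS{WZL}$ & $\bp(p_i)\subseteq\hd(U_i)$ or $\hd(p_i)\in\hd(U_i)$
 & $U_i$ defeats $r$, or $\hd(r)\in\hd(U_i)$\\
$\PAS{BE}$ & no condition & $U_i$ defeats $r$, or $\hd(r)\in S$
\end{tabular}
\end{center}

Each row implies the next, which is Schaub and Wang's chain
$\PAS{DST}\subseteq\PAS{WZL}\subseteq\PAS{BE}$. A single argument links this
chain to the descriptive one. The third inclusion below is due to
\citet{simko13}.

\begin{proposition}\label{prop:cross}
$\PAS{DST}\subseteq\PAS{GNO}$, $\PAS{WZL}\subseteq\PAS{G}$ and
$\PAS{BE}\subseteq\PAS{D}$.
\end{proposition}

\begin{proof}
Fix a witnessing enumeration and a blocked rule $r$. Let $U$ be the longest
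initial segment contained in $R_r$. Either $U=R$, which defeats $r$, or $U=U_i$
with $p_i<r$. By the last column, $U$ defeats $r$ in the case of $\PAS{DST}$, and
also in the other two cases provided $\hd(r)\notin S$.

For $\PAS{DST}$, the segment $U$ is a fragment, so $U\subseteq\Q(R_r)$. This
gives \eqref{GNO}.

For $\PAS{WZL}$, omit from $U$ each rule that repeats an earlier head. What
remains is a fragment with the same heads, so $\hd(U)\subseteq\hd(\Q(R_r))$. This
gives \eqref{H}, and hence \eqref{G}.

For $\PAS{BE}$, use $U\subseteq R_{r,\{r\}}$ if $\hd(r)\notin S$, and
$R_{r,\{r\}}=R$ from \eqref{eq:harmless} otherwise. This gives \eqref{D}.
\end{proof}

Three examples rule out all other inclusions.

\begin{example}[$\PAS{BE}\not\subseteq\PAS{G}$]\label{ex:be}
In Example~\ref{ex:run2} we saw that $\{a,x\}\notin\PAS{G}$. The enumeration
$r_1,r_2$ shows that $\{a,x\}\in\PAS{BE}$, since $r_1$ defeats $r_3$.
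\end{example}

\begin{example}[$\PAS{WZL}\not\subseteq\PAS{GNO}$]\label{ex:wzl}
We borrow a program from \citet{sw}:
\[
r_1\colon\ a\leftarrow\dnot b\qquad r_2\colon\ b\leftarrow\qquad
r_3\colon\ a\leftarrow\qquad\qquad r_2<r_1.
\]
The answer set $\{a,b\}$ has $R=\{r_2,r_3\}$, and $r_1$ is blocked. The
enumeration $r_3,r_2$ witnesses $\PAS{WZL}$, since $\hd(r_1)=\hd(r_3)$. But
$R_{r_1}=\{r_3\}$ does not defeat $r_1$, so \eqref{GNO} fails.
\end{example}

\begin{example}[$\PAS{GNO}\not\subseteq\PAS{BE}$]\label{ex:gno}
Take
\[
r_1\colon\ a\leftarrow\qquad r_2\colon\ b\leftarrow\qquad
r_3\colon\ c\leftarrow\dnot a\qquad r_4\colon\ c\leftarrow\dnot b
\qquad\quad r_2<r_3,\ \ r_1<r_4.
\]
The answer set $\{a,b\}$ has $R=\{r_1,r_2\}$. The blocked rules $r_3$ and $r_4$
are defeated by $\Q(R_{r_3})=\{r_1\}$ and $\Q(R_{r_4})=\{r_2\}$ respectively, so
\eqref{GNO} holds. In either enumeration of $R$, the rule $p_1$ is below a
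blocked rule with head $c$, while $U_1=\emptyset$. So $\{a,b\}\notin\PAS{BE}$.
\end{example}

\begin{theorem}[The hierarchy]\label{thm:main}
Over finite propositional programs with a strict partial order on rules, the
inclusions that hold between two of the six semantics are exactly those that
follow by transitivity from the diagram below, where an arrow denotes
$\subseteq$.
\[
\begin{array}{ccccc}
\PAS{GNO}&\longrightarrow&\PAS{G}&\longrightarrow&\PAS{D}\\[2pt]
\uparrow&&\uparrow&&\uparrow\\[2pt]
\PAS{DST}&\longrightarrow&\PAS{WZL}&\longrightarrow&\PAS{BE}
\end{array}
\]
\end{theorem}

\begin{proof}
The top row is Proposition~\ref{prop:chain}, the bottom row was read off the
table, and the columns are Proposition~\ref{prop:cross}. Given the arrows, the
answer set of Example~\ref{ex:gno} is selected exactly by the top row, that of
Example~\ref{ex:wzl} exactly by the last two columns, and that of
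Example~\ref{ex:be} exactly by the last column. So no inclusion leads to a lower
row or to an earlier column.
\end{proof}

\section{Properties}

The results of this section are stated by \citet{simko14}, except for the claim
about $\PAS{G}$ in Proposition~\ref{prop:np}.

\subsection{Principle I and Stratified Programs}

\begin{proposition}[Principle I of \citealp{be}]
Let $S_1\neq S_2$ be answer sets with generating sets $C\cup\{r_1\}$ and
$C\cup\{r_2\}$, where $r_2<r_1$. Then none of the six semantics selects $S_2$.
\end{proposition}

\begin{proof}
Distinct generating sets are incomparable, because $R\mapsto\Q(P^R)$ reverses
inclusion. By Proposition~\ref{prop:blocked}(a), $r_1$ is therefore blocked with
respect to $C\cup\{r_2\}$. As $C$ does not defeat $r_1$, its one defeater in that
set is $r_2$. Symmetrically, $r_1$ defeats $r_2$. So \eqref{D} fails for $S_2$,
and Theorem~\ref{thm:main} applies.
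\end{proof}

A program is \emph{stratified} if its literals can be given integer levels so
that the level of each head is at least that of every positive body literal, and
greater than that of every negative body literal, of its rule. The level of a
rule is that of its head.

\begin{proposition}
If $P$ is stratified, then every answer set of $P$ belongs to $\PAS{G}$.
\end{proposition}

\begin{proof}
Let $R$ be generating and $X\not\subseteq R$ a fragment. By
Proposition~\ref{prop:blocked}(a), $R$ defeats some $r\in X$. Choose such an $r$
of least level $k$. The rules of level below $k$ in $X$ and in $R$ form fragments
$X'$ and $R'$, and $R'$ defeats $r$. By the choice of $k$, we have
$X'\subseteq\Q(P^R)=R$. A rule of $X$ defeating $R'$ would lie in $X'$, hence in
$R$, which is impossible. So $R'\subseteq\Q(R_{r,X})$, and \eqref{G} holds.
\end{proof}

\subsection{Transformation}

Let $n_r$, $x^r$ and $\mathit{inc}$ be new atoms, for rules $r$ and literals $x$
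of $P$, and write $L^r=\{x^r:x\in L\}$. \v{S}imko's program $t(P,<)$ contains,
for each $r\in P$, the rules
\begin{align}
\hd(r)&\leftarrow n_r,\label{t1}\\
n_r&\leftarrow\bp(r),\ \dnot\bn(r)^r,\label{t2}\\
\hd(p)^r&\leftarrow\bp(p)^r,\ n_p &&\text{for $p\in P$ with $p\not<r$},\label{t3}\\
\mathit{inc}&\leftarrow n_r,\ x,\ \dnot\mathit{inc}
 &&\text{for $x\in\bn(r)$}.\label{t4}
\end{align}
For $R\subseteq P$, let
$A(R)=\hd(R)\cup\{n_r:r\in R\}\cup\bigcup_{r\in P}\hd(\Q(R_r))^r$.

\begin{proposition}
The answer sets of $t(P,<)$ are exactly the sets $A(R)$ for which $R$ is the
generating set of a member of $\PAS{GNO}$.
\end{proposition}

\begin{proof}
First leave out \eqref{t4}. If we keep \eqref{t2} just for $r\in K$ and ignore
negative bodies, then \eqref{t1}--\eqref{t3} derive exactly $A(\Q(K))$. Indeed,
\eqref{t1} and \eqref{t2} reproduce the construction of $R=\Q(K)$, and \eqref{t3}
reproduces that of each $\Q(R_r)$. So every answer set has the form $A(R)$. The
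negative body of \eqref{t2} misses $A(R)$ iff $r$ lies in the GNO-reduct $K$ of
$R$. Since $A(R)$ determines $R$, it is an answer set iff $\hd(R)$ is consistent
and $R=\Q(K)$ for this $K$.

The constraints \eqref{t4} retain such an answer set iff $R$ does not defeat
itself. Given $R=\Q(K)$, this holds iff $R$ is generating, as we see by applying
$\Q$ to $R\subseteq P^R\subseteq K$.
\end{proof}

\subsection{Complexity}

\citet{simko14} places the existence problem for $\PAS{G}$ in $\Sigma_3^P$ and
leaves its hardness open. Although \eqref{G} ranges over all fragments, it can be
checked without listing them. In a similar spirit, \citet{ljw} avoid constructing
arguments in assumption-based argumentation with preferences.

\begin{proposition}\label{prop:np}
For finite propositional $(P,<)$, deciding whether $\PAS{G}\neq\emptyset$ is
NP-complete. The same holds for $\PAS{GNO}$.
\end{proposition}

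\begin{proof}
If $<$ is empty, then \eqref{GNO} always holds, so both semantics select all
answer sets. Deciding whether a finite propositional program has an answer set is
NP-hard \citep{mt}.

For membership, guess $R$ and check that it is generating and that $\hd(R)$ is
consistent. Condition \eqref{GNO} can be checked directly in polynomial time. For
\eqref{G}, call a fragment $Z$ \emph{resistant} if no $r\in Z$ is defeated by
$\Q(R_{r,Z})$. Thus \eqref{G} says that all resistant fragments lie in $R$. Start
with $X=\Q(P)$. While some $r\in X$ is defeated by $\Q(R_{r,X})$, replace $X$ by
$\Q(X\setminus\{r\})$. After at most $|P|$ rounds, each of polynomial cost, $X$
is resistant.

Every resistant $Z$ remains inside $X$ throughout. Indeed, $Z\subseteq X$ gives
$\Q(R_{r,X})\subseteq\Q(R_{r,Z})$, so the chosen rule $r$ is not in $Z$, and
$Z\subseteq\Q(X\setminus\{r\})$. The final $X$ is therefore the largest resistant
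fragment, and \eqref{G} holds iff $X\subseteq R$.
\end{proof}

\section{Conclusions}

The three descriptive semantics ask whether an unapplied rule is still defeated
once certain less preferred rules have been withdrawn from the generating set.
The defeaters they admit are $\Q(R_r)$, $\Q(R_{r,X})$ and $R_{r,\{r\}}$. The
hierarchy follows by comparing these sets with each other and with an initial
segment of an enumeration. The same description shows that the existence problem
for $\PAS{G}$ lies in NP, so it is not $\Sigma_3^P$-hard unless the polynomial
hierarchy collapses to NP.

\end{document}
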